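# The Limit of Certified Robust Accuracy Is Visible Within a Radius of $\epsilon d^{1/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certified training loses much accuracy, and it matters how much of this loss is forced by the data. Zhang and Sun proposed to measure the forced loss by Bayes errors, using formulas that inspect the data distribution only near each input. We study how far such a formula must look to find the true limit, for Euclidean perturbations of radius $\epsilon$ in dimension $d$. Splitting the input space into cells requires distances of order $\epsilon\sqrt d$. We show that $O(\epsilon d^{1/3})$ suffices, for every distribution. With two classes, this gives the optimal robust accuracy and a classifier attaining it, up to any fixed additive error. With $K$ classes, it gives the optimal robust error up to the factor $2-2/K$. This factor is best possible until the distance reaches order $\epsilon d$, where it drops to one. Below order $\epsilon(d/\log d)^{1/4}$, no formula can distinguish almost perfect robustness from chance. The main tool is that the Gaussian mean of any square-integrable function can be recovered from a ball of dimension-free radius around one random point.

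## 1 Introduction

Neural networks can be misled by small changes to their inputs. Certified training excludes such errors by proof, but the resulting models are far less accurate than ordinary ones. Part of this gap may come from weak optimisation or verification. Another part is irreducible, because no classifier can be robust at two nearby inputs with different labels.

Zhang and Sun [1] approached the irreducible part through Bayes errors. They convolve the data distribution with the perturbation vicinity and integrate the resulting label uncertainty. This approach is attractive because it is *local*. The Bayes error is an average of a pointwise quantity, so a number of soft labels independent of the dimension suffices to estimate it [6]. In contrast, the exact descriptions of the irreducible robust error [2–5] are optimisation problems over the entire distribution.

We have two objectives. The first is a local formula that is accurate for every distribution. The natural attempt cuts the space into cells and solves each cell exactly. However, a random partition that keeps each pair at distance $2\epsilon$ together with high probability needs cells of diameter $\Omega(\epsilon\sqrt d)$ [8]. We pass this barrier by letting much smaller windows compete for the mass of each example. The competition needs an average over all windows that contain an example. We recover this average from nearby windows alone, using the finite speed of a wave equation.

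The second objective is to find what no local formula can do. The table summarises both parts, up to an arbitrarily small additive error $\delta$. The constants depend only on $\delta$ and the number of classes $K$.

| Distance $r$ inspected | Best guarantee on the irreducible robust error |
|---|---|
| $r\le c\epsilon(d/\log d)^{1/4}$ | None, even for two classes (Theorem 4) |
| $C\epsilon d^{1/3}\le r\le c\epsilon d$ | Factor exactly $2-2/K$ (Theorems 2 and 3) |
| $r\ge C\epsilon d$ | Factor $1$ (Proposition 1) |

We do not determine where between the exponents $1/4$ and $1/3$ the first transition lies.

## 2 Preliminary and Problem Definition

This section recalls the irreducible robust error, defines local formulas, and states the problem.

### 2.1 Robustness in Classification

An example is a pair $a=(x,y)\in\mathbb R^d\times[K]$, where $K\ge2$. We write $B(x,r)$ for the closed Euclidean ball. For a finite Borel measure $\mu$ on examples, $|\mu|$ is its total mass and $\mu|_B$ is its restriction to inputs in $B$.

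A classifier $h$ is *robust* at $(x,y)$ if $h=y$ throughout $B(x,\epsilon)$. The *irreducible robust error* is
$$\zeta(\mu)=\inf_h\ \mu\{a: h\text{ is not robust at }a\},$$
with outer measure where needed. For a distribution $D$, certified robust accuracy under a sound verifier is at most $1-\zeta(D)$. Under a complete verifier, this is its supremum over all classifiers.

**Definition 1 (Covers).** Two examples *conflict* if their labels differ and their inputs are within $2\epsilon$. A *cover* is a set that meets every conflicting pair. A *fractional cover* is a Borel function $f$ from examples to $[0,1]$ with $f(a)+f(a')\ge1$ on every conflicting pair.

The next two lemmas are known for finite graphs [4, 7]. We prove the forms we need.

**Lemma 1.** *We have $\zeta(\mu)=\inf_A\mu(A)$ over Borel covers $A$. The infimum can be restricted to one fixed sequence of covers, independent of $\mu$.*

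*Proof.* The vicinities of two conflicting examples intersect, so the non-robust examples of any classifier form a cover. Conversely, let $A$ be a cover. Give each point the label of any example outside $A$ within distance $\epsilon$, and label $1$ if there is none. This classifier is well defined and is robust outside $A$.

The complement of a Borel cover contains a compact set of almost the same measure. The differently labelled parts of this set are at distance strictly greater than $2\epsilon$. It therefore lies in a conflict-free finite union of labelled rational boxes. The complements of such unions form a countable family of covers. ∎

For $\eta>0$, let $A_\eta(\mu)$ be the first cover in this sequence with measure at most $\zeta(\mu)+\eta|\mu|$. This choice is measurable in $\mu$.

**Lemma 2.** *Let $f$ be a fractional cover. For $k\in[K]$ and $\theta\in(0,\frac12)$, the set*
$$A_{k,\theta}=\{a: y\ne k,\ f(a)\ge\theta\}\cup\{a: y=k,\ f(a)>1-\theta\}$$
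*is a cover. For independent uniform $k$ and $\theta$, we have $\mathbb E\,D(A_{k,\theta})\le(2-2/K)\,\mathbb E_Df$.*

*Proof.* Take a conflicting pair. If neither label is $k$, one member has $f\ge\frac12$ and is included. Otherwise, if the member with label different from $k$ is omitted, the other has $f>1-\theta$.

An example with $f\le\frac12$ is included with probability $(2-2/K)f$. An example with $f>\frac12$ is included with probability $1-1/K+(2f-1)/K\le(2-2/K)f$. ∎

### 2.2 Bayes Errors and Local Formulas

**Definition 2 (Local formula).** An *$r$-view* of $D$ is the triple $(x,y,D|_{B(x,r)})$, where $(x,y)\sim D$. An *$r$-local formula* is a functional
$$\Phi(D)=\mathbb E_{(x,y)\sim D}\,F\big(x,y,D|_{B(x,r)}\big),$$
where $F$ is measurable and bounded below. The formula is *sound* if $\Phi(D)\le\zeta(D)$ for all $D$.

A sound formula gives the upper bound $1-\Phi(D)$ on certified robust accuracy. A basic family is
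$$\zeta_R(D)=\frac1{\operatorname{vol}B(0,R)}\int\zeta\big(D|_{B(c,R)}\big)\,dc .$$
It is sound, because one cover can be used in every ball. It is $2R$-local: take $F$ to be the average of $\zeta(D|_{B(c,R)})/\big|D|_{B(c,R)}\big|$ over $c\in B(x,R)$, with $0/0=0$.

When $R=\epsilon$, all differently labelled examples in a ball conflict. Hence $\zeta_\epsilon(D)$ is exactly the Bayes error of the convolved distribution in [1]. The refined formula of [1], which convolves twice, is $3\epsilon$-local.

**Problem Definition.** Given $r$, how closely can a sound $r$-local formula approximate $\zeta(D)$ for all distributions $D$?

## 3 The Limit of Robustness from Small Windows

We first show that a global Gaussian average can be computed locally. We then use this to construct a nearly optimal fractional cover.

### 3.1 A Gaussian mean can be read from a small ball

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Two independent samples are at distance about $\sqrt{2d}$. Even so, a ball of constant radius around one sample reveals the mean of any function.

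**Theorem 1.** *For every integer $N\ge1$ there is a bounded linear operator $M_N$ on $L^2(\gamma)$ such that*
$$\|M_N\psi-\mathbb E_\gamma\psi\|_{L^2(\gamma)}\le e^{-N}\|\psi\|_{L^2(\gamma)},$$
*and $M_N\psi(c)$ depends only on $c$ and the restriction of $\psi$ to $B(c,11\sqrt N)$.*

*Proof.* Let $\mathcal L=-\Delta+c\cdot\nabla$ be the Ornstein–Uhlenbeck operator. The Hermite polynomials form an orthogonal eigenbasis with eigenvalues $0,1,2,\dots$, and the kernel consists of the constants. Put $b=e/\sqrt N$ and
$$G(\omega)=\prod_{j=1}^N\Big(1-\frac{\omega^2}{j}\Big)\cdot\Big(\frac{\sin b\omega}{b\omega}\Big)^{2N+2},\qquad M_N=G(\sqrt{\mathcal L}).$$

*Accuracy.* We have $G(0)=1$ and $G(\sqrt n)=0$ for $1\le n\le N$. For integers $n>N$,
$$|G(\sqrt n)|\le\binom{n-1}{N}(b^2n)^{-N}\le\Big(\frac{e}{Nb^2}\Big)^N=e^{-N}.$$
The norm bound follows by expanding $\psi$ in the eigenbasis.

*Locality.* The function $G$ is even and entire, of exponential type $\tau=(2N+2)b<11\sqrt N$. It is $O(\omega^{-2})$ on the real line. By the Paley–Wiener theorem, there is a continuous $\kappa$ such that
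$$M_N=\int_{-\tau}^{\tau}\kappa(t)\cos(t\sqrt{\mathcal L})\,dt. \tag{1}$$

For a polynomial $\psi$, the function $u=\cos(t\sqrt{\mathcal L})\psi$ is smooth. It satisfies $u_{tt}=-\mathcal Lu$ and $u_t(0)=0$. For $0\le t<\rho$, set
$$E(t)=\int_{B(c,\rho-t)}(u^2+u_t^2+|\nabla u|^2)\,d\gamma .$$
Integration by parts gives
$$E'(t)=\int_{B(c,\rho-t)}2uu_t\,d\gamma+\int_{\partial B(c,\rho-t)}\big(2u_t\partial_{\mathbf n}u-u^2-u_t^2-|\nabla u|^2\big)\gamma\,dS\le E(t).$$
Therefore
$$\int_{B(c,\rho-t)}\big(\cos(t\sqrt{\mathcal L})\psi\big)^2d\gamma\le e^t\int_{B(c,\rho)}(\psi^2+|\nabla\psi|^2)\,d\gamma .$$
Polynomials are dense in the Sobolev space $H^1(\gamma)$, so this holds for every $\psi\in H^1(\gamma)$.

Any $\psi\in L^2(\gamma)$ that vanishes on $B(c,\rho)$ is an $L^2$ limit of smooth compactly supported functions that vanish there. Hence $\cos(t\sqrt{\mathcal L})\psi$ vanishes almost everywhere on $B(c,\rho-|t|)$. By (1), the restriction of $\psi$ to $B(c,11\sqrt N)$ determines $M_N\psi$ almost everywhere on a neighbourhood of $c$.

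Finally, define the value $M_N\psi(c)$ as the upper limit of the Lebesgue averages of $M_N\psi$ over $B(c,1/j)$ as $j\to\infty$. By the Lebesgue differentiation theorem, this changes the function only on a null set. The locality statement now holds at every $c$. ∎

Each of these averages is continuous in $(\psi,c)$. Thus $M_N\psi(c)$ is jointly measurable in $c$ and in any parameters on which $\psi$ depends measurably.

### 3.2 Competing windows find the irreducible robust error

The following is our main result.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\delta\in(0,1)$ and*
$$r=C\,\epsilon\,d^{1/3}\,\delta^{-1}\sqrt{\log(2/\delta)} .$$
*To every distribution $D$ one can assign a fractional cover $f_D$ such that*
$$\mathbb E_Df_D\le\zeta(D)+\delta ,$$
*and $f_D(x,y)$ is a measurable function of $(x,y,D|_{B(x,r)})$.*

Intuitively, each example spreads its mass over windows with Gaussian centres. Each window chooses a cheap cover for the mass it receives. Each example then moves more mass to the windows that gave it up. Narrower Gaussians allow smaller windows but need more rounds, and the exponent $1/3$ balances these two costs.

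*Proof.* Rescale so that $\epsilon=1$. Set
$$\eta=\delta/7,\qquad \sigma=d^{-1/6}/\eta,\qquad T=\lceil2d^{1/3}\rceil,$$
$$R=1+\sigma\big(\sqrt d+\sqrt{2\log(1/\eta)}\big),\qquad N=\lceil2\eta T+\log(1/\eta)\rceil,\qquad L=11\sigma\sqrt N .$$
Let $\gamma_x$ be the density of $\mathcal N(x,\sigma^2I)$. Let $M^x$ be the operator of Theorem 1, translated and scaled to this measure. Then $M^x\psi(c)$ reads $\psi$ only on $B(c,L)$.

*Construction.* Start with $W_0\equiv1$. For $t=0,\dots,T-1$, every example $a=(x,y)$ and every centre $c\in\mathbb R^d$, define
$$
\begin{aligned}
\widehat Z_t(a,c)&=\max\{1,\ (M^xW_t(a,\cdot))(c)\},\\
\widehat\nu_t(a,c)&=\gamma_x(c)\,W_t(a,c)/\widehat Z_t(a,c),\\
\mu_{t,c}(da)&=\mathbf 1_{\|x-c\|\le R}\ \widehat\nu_t(a,c)\,D(da),\\
A_{t,c}&=A_\eta(\mu_{t,c}),\\
g_t(a,c)&=\mathbf 1_{\|x-c\|\le R}\ \mathbf 1_{a\in A_{t,c}},\\
W_{t+1}(a,c)&=W_t(a,c)\,(1+\eta g_t(a,c)).
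\end{aligned}
$$
All these functions are jointly measurable, and $1\le W_t\le e^{\eta T}$. Put
$$Z_t(a)=\int\gamma_x(c)W_t(a,c)\,dc,\qquad p(a)=\frac{\log Z_T(a)}{T\log(1+\eta)},\qquad f_D=\min\{1,\ p+\eta\}.$$

*Step 1: $f_D$ is a fractional cover.* Let $a=(x,y)$ and $a'=(x',y')$ conflict, and let $z$ be the midpoint of $x$ and $x'$. By Jensen's inequality,
$$\log Z_T(a)=\log\mathbb E_{c\sim\gamma_z}\Big[W_T(a,c)\frac{\gamma_x(c)}{\gamma_z(c)}\Big]\ge\log(1+\eta)\sum_{t<T}\mathbb E_{c\sim\gamma_z}g_t(a,c)-\frac1{2\sigma^2}.$$
The same bound holds for $a'$.

By Gaussian concentration, $c\sim\gamma_z$ lies within $R$ of both $x$ and $x'$ with probability at least $1-\eta$. In that event $g_t(a,c)+g_t(a',c)\ge1$, because $A_{t,c}$ is a cover. Adding the two bounds and using $\log(1+\eta)\ge\eta/2$ gives
$$p(a)+p(a')\ge1-\eta-\frac{1}{\sigma^2T\log(1+\eta)}\ge1-2\eta .$$
Since $p\ge0$, it follows that $f_D(a)+f_D(a')\ge1$.

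*Step 2: $f_D$ has small mean.* The function $\nu_t(a,c)=\gamma_x(c)W_t(a,c)/Z_t(a)$ integrates to one over $c$. Both $Z_t$ and $\widehat Z_t$ are at least one. Theorem 1 therefore gives, for every $a$,
$$\int|\widehat\nu_t-\nu_t|\,dc\le e^{\eta T}\,\|M^xW_t(a,\cdot)-Z_t(a)\|_{L^2(\gamma_x)}\le e^{2\eta T-N}\le\eta. \tag{2}$$
For any Borel cover $A$, the choice of $A_{t,c}$ and (2) imply
$$\int\mu_{t,c}(A_{t,c})\,dc\le\int\big(\mu_{t,c}(A)+\eta|\mu_{t,c}|\big)dc\le(1+\eta)(D(A)+\eta).$$
Take the infimum over $A$ and apply (2) again. This yields
$$\mathbb E_{a\sim D}\int\nu_t\,g_t\,dc\le(1+\eta)(\zeta(D)+\eta)+\eta. \tag{3}$$
By construction $Z_{t+1}=Z_t\,(1+\eta\int\nu_tg_t\,dc)$, so $\log Z_T\le\eta\sum_t\int\nu_tg_t\,dc$. Since $\eta/\log(1+\eta)\le1+\eta$, inequality (3) gives
$$\mathbb E_Dp\le(1+\eta)\big[(1+\eta)(\zeta(D)+\eta)+\eta\big]\le\zeta(D)+6\eta .$$
Hence $\mathbb E_Df_D\le\zeta(D)+\delta$.

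*Step 3: $f_D$ is local.* We claim that $A_{t,c}$ depends on $D$ only through $D|_{B(c,R+tL)}$. This is clear for $t=0$. For $t>0$, the value $\widehat\nu_t(a,c)$ is determined by $a$, $c$ and the covers $A_{t',c'}$ with $t'<t$ and $\|c'-c\|\le L$. The claim follows by induction.

The function $W_T(a,\cdot)$ equals one outside $B(x,R)$. Thus $f_D(a)$ depends only on $a$ and $D|_{B(x,2R+TL)}$. Finally, $N=O(d^{1/3}\log(1/\eta))$ gives $L=O(\eta^{-1}\sqrt{\log(1/\eta)})$. Therefore $2R+TL\le r$ for a suitable $C$. ∎

Theorem 1 is essential in Step 3. With the exact normaliser $Z_t$, each round would extend the dependence by $2R$. With $\widehat Z_t$, it extends it by an amount bounded independently of $d$.

**Corollary 1.** *Let $r$ be as in Theorem 2, and let $\Phi(D)=\mathbb E_Df_D-\delta$.*

1. *The formula $\Phi$ is $r$-local, and $\Phi(D)\le\zeta(D)\le(2-2/K)(\Phi(D)+\delta)$.*
2. *An average over $O(\delta^{-2})$ independent $r$-views estimates $\Phi(D)$ within $\delta$ with probability at least $0.99$.*
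3. *There are classifiers $h_{k,\theta}$ whose prediction at $z$ depends on $D$ only through $D|_{B(z,r+\epsilon)}$. Their robust error, averaged over $k\in[K]$ and $\theta\in(0,\frac12)$, is at most $(2-2/K)(\zeta(D)+\delta)$.*

*Proof.* Part 1 follows from Theorem 2 and Lemmas 1 and 2. Part 2 is Hoeffding's inequality. For part 3, apply the construction in Lemma 1 to the covers $A_{k,\theta}$ obtained from $f_D$. ∎

For two classes, $1-\Phi(D)$ is thus a valid upper bound on certified robust accuracy, and it is within $\delta$ of the true limit.

The proof uses the shape of the vicinity only to bound the Euclidean distance between conflicting inputs. It therefore applies to any norm ball, with $\epsilon$ replaced by its Euclidean circumradius and with views still taken in Euclidean balls.

## 4 Tightness of the Results

We examine Corollary 1 through three questions. Call two random distributions $D^+$ and $D^-$ *$r$-twins* if drawing the distribution and then an $r$-view of it gives the same law in both cases. Every $r$-local formula then satisfies $\mathbb E\Phi(D^+)=\mathbb E\Phi(D^-)$.

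*RQ1: Can the factor $2-2/K$ be improved?* It cannot, even by looking much further.

**Theorem 3.** *For $K\ge3$ and $\delta\in(0,1)$ there is $c>0$ such that, for all large $d$, there are $c\epsilon d$-twins with*
$$\mathbb E\zeta(D^+)\le\tfrac12+\delta,\qquad \mathbb E\zeta(D^-)\ge1-\tfrac1K-\delta .$$
*Almost surely, both have finite support, equally likely classes and zero Bayes error.*

The proof is in Appendix A. Suppose that a sound $c\epsilon d$-local formula satisfies $\zeta\le\rho\Phi+\delta$ on all distributions, where $\rho>0$. Taking expectations gives $1-\frac1K-2\delta\le\rho(\frac12+\delta)$. Thus $\rho\ge2-2/K-O(\delta)$.

*RQ2: Does the factor eventually disappear?* It does, at the scale where Theorem 3 stops. This follows from standard random ball carving, as in [8].

**Proposition 1.** *For $R>2\epsilon$, we have $\zeta_R(D)\le\zeta(D)\le\zeta_R(D)+4\epsilon d/R$.*

*Proof.* Let centres arrive by a unit Poisson process on $\mathbb R^d\times[0,\infty)$. Assign $x$ to the first centre $c(x)$ within distance $R$. This centre is uniform in $B(x,R)$.

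Call $x$ *exposed* if the first centre within $R+2\epsilon$ of $x$ is not within $R-2\epsilon$. This has probability $1-\big(\frac{R-2\epsilon}{R+2\epsilon}\big)^d\le4\epsilon d/R$. If $x$ is not exposed, every point within $2\epsilon$ of it has the same centre.

Hence the exposed examples, together with the examples $(x,y)\in A_\eta(D|_{B(c(x),R)})$, form a cover. Its expected mass is at most $\zeta_R(D)+\eta+4\epsilon d/R$. Let $\eta\to0$. ∎

*RQ3: Can a few multiples of $\epsilon$ suffice for two classes?* They cannot. A power of the dimension is necessary.

**Theorem 4.** *For $\delta\in(0,\frac14)$ there is $c>0$ such that, for all large $d$, there are $c\epsilon(d/\log d)^{1/4}$-twins that always satisfy*
$$\zeta(D^+)\le\delta,\qquad \zeta(D^-)\ge\tfrac12-\delta .$$
*Both have finite support, two equally likely classes and zero Bayes error.*

The proof is in Appendix B. Consequently, every sound formula of this reach reports a ceiling of at least $1-\delta$ on some distribution whose true ceiling is at most $\frac12+\delta$.

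## 5 Related Works

The irreducible robust error has exact global descriptions. Bhagoji, Cullina and Mittal [2] and Pydi and Jog [3] use optimal transport for two classes. Dai et al. [4] and García Trillos, Jacobs and Kim [5] treat several classes. Zhang and Sun [1] introduced the convolution formulas that motivate Definition 2, and extended them to probabilistic robustness [19]. Morris, Murray and Stinson [20] bound the distance between optimal robust classifiers and the Bayes classifier in terms of $\epsilon$, under regularity assumptions. Theorem 2 makes no assumption on the distribution and controls the dependence on dimension. To our knowledge, it is the first guarantee below the $\sqrt d$ scale of random partitions [8].

Locality of covers and matchings is well studied when distance is counted in graph hops [12–14]. The guarantees there grow with the degree or the number of vertices, and both are unbounded in our setting. Lemma 3 below is a version of the degree-padding construction of Kapralov et al. [13], which is related to the cluster trees of Kuhn, Moscibroda and Wattenhofer [12]. The additional task in Theorem 4 is to hide such graphs from an observer who sees all coordinates in a ball.

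Several other ingredients are borrowed. Controlling the range of a function of a Laplacian through the wave equation is due to Cheeger, Gromov and Taylor [9]. Placing zeros at the first integers and damping the rest follows Kahn, Linial and Samorodnitsky [10]. The update in Theorem 2 is multiplicative weights [11]. Theorem 3 draws on twisted tori from the study of parallel repetition [16] and on quotients by codes [17]. Local-versus-global gaps for vertex cover appear in [18].

## 6 Conclusion

With two classes, the limit of certified robust accuracy is, up to any fixed error, an average of a local quantity, as the Bayes error is. The required radius lies between orders $\epsilon(d/\log d)^{1/4}$ and $\epsilon d^{1/3}$. With three or more classes it is $\Theta(\epsilon d)$, and the best factor between the scales $\epsilon d^{1/3}$ and $\epsilon d$ is exactly $2-2/K$.

These results concern the information needed in the worst case. They give no bound on running time and no numerical ceiling for a particular image data set. The exact two-class exponent remains open, as does the analogue of Theorem 2 for views measured in $L^\infty$.

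## Appendix A. Proof of Theorem 3

Both distributions consist of two sheets over a common base, and every label occurs on both sheets. In $D^+$, a classifier can keep one sheet. In $D^-$, certain long loops exchange the sheets. Constants in this appendix may depend on $K$ and $\delta$.

### A.1 The base

We use a standard property of expander codes [15]. There are constants $w\ge2$ and $\alpha_0\in(0,1)$ such that, for every large even $n$, some $H\in\{0,1\}^{(n/2)\times n}$ has at most $w$ ones in each row and column and satisfies
$$\operatorname{wt}(Hb\bmod2)\ge\operatorname{wt}(b)\quad\text{whenever }\operatorname{wt}(b)\le\alpha_0n. \tag{4}$$
Here $\operatorname{wt}$ is Hamming weight.

The binary row space of $H$ has at most $2^{n/2}$ elements. A Hamming ball of radius $n/10$ has at most $2^{0.47n}$ elements. Hence some $\vartheta\in\{0,1\}^n$ is at distance more than $n/10$ from the row space.

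Choose an even $q\in[\delta n/80,\delta n/40]$. Let
$$\Lambda=\{\tfrac q2b: b\in\{0,1\}^n,\ Hb=0\bmod2\}\subset\mathbb Z_q^n .$$
Define two characters of $\Lambda$ by $\chi^+\equiv1$ and $\chi^-(\frac q2b)=(-1)^{\vartheta\cdot b}$.

For a vector over $\mathbb Z_q$, write $|u|$ for the sum of the cyclic distances of its entries from zero. Call $x,x'$ *neighbours* if $x-x'\in\{-1,0,1\}^n$. Every $u\in\mathbb Z_q^n$ can be written as
$$u=\tfrac q2b+z,\qquad b\in\{0,1\}^n,\quad |z_j|\le q/4,\quad\text{so that } |z|=|2u|/2. \tag{5}$$

The map $Jx=(2x,Hx)\in\mathbb Z_q^{3n/2}$ vanishes on $\Lambda$. Place each entry of $Jx$ on a plane circle of circumference $q$. Scale the resulting vector by $\kappa/(w\sqrt{3n/2})$, where $\kappa=1/(2\sqrt K)$. This gives a $\Lambda$-invariant map $\Psi:\mathbb Z_q^n\to\mathbb R^{3n}$. Comparing chords with arcs, and using Cauchy–Schwarz, we get
$$\|\Psi(x)-\Psi(x')\|\le\kappa\ \text{ for neighbours},\qquad \|\Psi(x)-\Psi(x')\|\ge\frac{\kappa|J(x-x')|}{3wn}\ \text{ always}. \tag{6}$$

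### A.2 The distributions

Let $\alpha=\alpha_0/(100(w+1))$ and $\ell=\lfloor\alpha q\rfloor$. Take standard Gaussian vectors $W(x)\in\mathbb R^m$, independent across cosets of $\Lambda$, with $W(x+\lambda)=\chi^\pm(\lambda)W(x)$. Define
$$\varphi(x)=\frac1{\sqrt m}\sum_{z\in\{-\ell,\dots,\ell\}^n}W(x+z)\prod_{j=1}^n\frac{\cos(\pi z_j/2\ell)}{\sqrt\ell}.$$

Since $2\ell+1<q/2$, the points used by two neighbours lie in distinct cosets. The coordinates of $\sqrt m\,\varphi$ are therefore independent Gaussian fields of unit variance. Their correlation $\rho(x,x')$ at neighbours is at least $\cos^n(\pi/2\ell)$, which exceeds $\frac12$ for large $n$. In the $+$ case, $\rho\ge0$ for all pairs.

Let $v_1,\dots,v_K\in\mathbb R^{K-1}$ be unit vectors with pairwise inner products $-1/(K-1)$. To sample $D^\pm$, choose $(x,s,i)\in\mathbb Z_q^n\times\{\pm1\}\times[K]$ uniformly. Output the label $i$ and the input
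$$\big(\Psi(x),\ s\,\varphi(x)\otimes v_i\big).$$
The triples $(x,s,i)$ and $(x+\lambda,\chi^\pm(\lambda)s,i)$ give the same example. No two of the $v_i$ are parallel, so almost surely the input determines the label. By rescaling, we may assume $(2\epsilon)^2=2-\frac1{2K}$.

For different labels, the squared distance between the second blocks is
$$\|\varphi(x)\|^2+\|\varphi(x')\|^2+\frac{2ss'\langle\varphi(x),\varphi(x')\rangle}{K-1},\qquad\text{with mean }\ 2+\frac{2ss'\rho(x,x')}{K-1}. \tag{7}$$
Call $x$ *good* if (7) is within $\frac1{4K}$ of its mean for both values of $ss'$ and all $x'$ with $\|\Psi(x)-\Psi(x')\|\le2$. Goodness is $\Lambda$-invariant.

By (5) and (6), there are $e^{O(n)}$ such points $x'$. By Bernstein's inequality, each fails with probability $e^{-\Omega(m)}$. Take $m$ to be a large constant multiple of $n$, so that each $x$ is good with probability at least $1-e^{-n}$. Finally, take the largest even $n$ with $3n+(K-1)m\le d$, and pad the inputs with zeros.

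### A.3 The errors differ

In $D^+$, examples with good $x$ and $s=1$ never conflict. Either their first blocks are more than $2$ apart, or (7) is at least $2-\frac1{4K}$. Hence $\mathbb E\zeta(D^+)\le\frac12+e^{-n}$.

In $D^-$, two examples over good neighbours conflict whenever their signs and labels both differ. Indeed, their squared distance is at most $\kappa^2+2-\frac1{K-1}+\frac1{4K}\le(2\epsilon)^2$.

Let $I$ be a conflict-free set. Let $S_s$ be the set of good $x$ for which $I$ contains the example $(x,s,i)$ for at least two labels $i$. No point of $S_+$ is a neighbour of a point of $S_-$. Also $S_s+\lambda=S_{\chi^-(\lambda)s}$. Let $\mu$ be the density of $S_+\cup S_-$ in $\mathbb Z_q^n$. We claim that $\mu\le20q/n$.

Work on the torus $(\mathbb R/q\mathbb Z)^n$ with its uniform probability measure. The sets $\bar S_s=S_s+[-\frac12,\frac12]^n$ are at $L^\infty$ distance at least one. Put
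$$f=\big(1-\operatorname{dist}_\infty(\cdot,\bar S_+)\big)_+-\big(1-\operatorname{dist}_\infty(\cdot,\bar S_-)\big)_+ .$$
Then $|f|\le1$, $\mathbb Ef^2\ge\mu$, and $\|\nabla f\|_1\le2$ almost everywhere.

Moreover, $f(\cdot+\lambda)=\chi^-(\lambda)f$. Thus $\hat f(\xi)\neq0$ forces $\xi-\vartheta\bmod 2$ to lie in the row space of $H$. Such a frequency $\xi\in\mathbb Z^n$ has more than $n/10$ nonzero entries. Writing $\mathbb E_j$ for the average over coordinate $j$, Parseval's identity gives
$$\frac{n\mu}{10}\le\sum_j\mathbb E\big[f(f-\mathbb E_jf)\big]\le\sum_j\mathbb E|f-\mathbb E_jf|\le q\sum_j\mathbb E|\partial_jf|\le2q .$$
This proves the claim, so $\mu\le\delta/2$.

Over a good point outside $S_+\cup S_-$, the set $I$ contains at most two of the $2K$ examples. Hence $D^-(I)$ is at most $\frac1K+\frac\delta2$ plus the fraction of points that are not good. Therefore $\mathbb E\zeta(D^-)\ge1-\frac1K-\frac\delta2-e^{-n}$.

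### A.4 The views agree

Condition on the sampled base point $x_0$, and let $U=\{x:|J(x-x_0)|\le\alpha qn\}$. This set is $\Lambda$-invariant. By (6), a view of radius $\kappa\alpha q/(3w)=\Omega(\epsilon d)$ involves only base points in $U$.

Let $u$ be a difference of two points of $U$, so $|Ju|\le2\alpha qn$. Write $u$ as in (5). Then
$$\tfrac q2\operatorname{wt}(Hb\bmod2)\le|Hu|+w|z|\le w|Ju| .$$
There are two cases.

- If $\operatorname{wt}(b)\le\alpha_0n$, then (4) gives $|u|\le(w+1)|Ju|\le\alpha_0qn/50$.
- Otherwise, $|u|\ge\alpha_0qn/2-|z|\ge\alpha_0qn/3$.

Link two points of $U$ if their $L^\infty$ distance is at most $2\ell$. Moving along a link changes $|u|$ by at most $2\ell n\le\alpha_0qn/50$. A chain of links therefore cannot pass from the first case to the second. By (4), every nonzero $\lambda\in\Lambda$ has $|\lambda|>\alpha_0qn/2$. Hence $\Lambda$ acts freely on the connected components of $U$.

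We can thus choose $\tau:U\to\{\pm1\}$ that is constant on components and satisfies $\tau(x+\lambda)=\chi^-(\lambda)\tau(x)$. Extend $\tau$ so that it is constant on each cube $x+\{-\ell,\dots,\ell\}^n$ with $x\in U$. This is consistent, because the centres of intersecting cubes are linked.

On these cubes, $\tau W^+$ has the law of $W^-$. Under this coupling, $\varphi^-=\tau\varphi^+$ on $U$. The two distributions then coincide over $U$, because both signs $s$ have equal weight. Multiplying the sampled sign by $\tau(x_0)$ makes the sampled examples coincide too. ∎

## Appendix B. Proof of Theorem 4

We construct two locally identical graphs, spread them over a geometric host, and realise their edges as conflicts.

### B.1 Two locally identical graphs

The *$0$-type* of a vertex in a bipartite graph is its side. Its *$(t+1)$-type* is its $t$-type together with the multiset of the $t$-types of its neighbours.

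**Lemma 3 (after [13]).** *For integers $b\ge k\ge1$, there are bipartite graphs $G^\pm$ with $N=b(b+1)^k$ vertices on each side and the same multiset of $k$-types. The graph $G^+$ has a vertex cover of size at most $2kN/b$. The graph $G^-$ has a matching of size at least $(1-k/b)N$.*

*Proof.* For $k=1$, let $G^-$ consist of $b^2$ disjoint edges and a copy of $K_{b,b}$. Let $G^+$ consist of $2b$ disjoint stars with $b$ leaves each, half of them centred on each side.

To pass from $k$ to $k+1$, take $b$ disjoint copies of the graph and add vertices $s_1,\dots,s_N$ to each side. Join $s_j$ to every old vertex on the opposite side whose old degree is less than $j$. Every old vertex now has degree $N$. Keep the old matchings, and add the new vertices to the old covers. This gives the size bounds.

For $1\le t\le k+1$, we claim two things, with the same functions for both graphs:

- The new $t$-type of an old vertex is a function of its old $(t-1)$-type.
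- The new $t$-type of $s_j$ is a function of $j$ and its side.

For $t=1$, this holds because old vertices have degree $N$ and the old degree sequences agree. Suppose it holds for some $t\le k$. The old $t$-type of a vertex determines its old degree and the old $(t-1)$-types of itself and its neighbours. It therefore determines the new $(t+1)$-type. Likewise, the common multiset of old $t$-types determines the new $(t+1)$-type of each $s_j$. The claim for $t=k+1$ completes the induction. ∎

Set $\eta=\delta/2$ and $n=\lfloor(d-9)/2\rfloor$. Put
$$k=\lfloor c_0\sqrt{n/\log n}\rfloor,\qquad b=\lceil k/\eta\rceil,\qquad Q=\lceil2(b+1)^{k+1}/\eta\rceil ,$$
where $c_0>0$ is small enough that $Q^k\le e^{n/500}$.

Every finite graph has finite covering graphs of arbitrarily large girth. Replace $G^\pm$ by coverings of girth greater than $2k+1$, taking disjoint copies to equalise the number of sheets. Balls of radius $k$ are now trees, and the $k$-type of the root determines the tree.

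Next, take one copy of the graph for each map from its edges to $[Q]$. Delete every edge that shares its colour with an adjacent edge. An edge survives in at least a $1-\eta$ fraction of the copies. We obtain properly edge-coloured graphs $\widetilde G^\pm$, with $\widetilde N$ vertices per side, such that:

1. Their multisets of rooted coloured balls of radius $k-1$ agree on each side.
2. $\widetilde G^+$ has a vertex cover of size at most $2\eta\widetilde N$.
3. $\widetilde G^-$ has a matching with at least $(1-\eta)^2\widetilde N/Q$ edges of each colour.

### B.2 A host whose balls are shallow forests

Let $q=4k$. Take the all-even points of $\mathbb Z_q^n$ as left vertices and the all-odd points as right vertices. Let $V$ be the number on each side. Distances are Euclidean, computed from cyclic coordinate differences.

Join each pair whose difference lies in $\{\pm1\}^n$ independently with probability $(1-\eta)Q/2^n$. Then delete every edge of the following three kinds. Given that an edge is present, each kind has probability $o(1)$.

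- *The edge has an endpoint of degree above $Q$.* Chebyshev's inequality bounds the probability by $2/(\eta^2Q)$.
- *The edge lies on a cycle of length at most $k$.* A walk of between $1$ and $k$ uniform $\{\pm1\}^n$ steps ends at a given point with probability at most $2^{-n}$. The probability is thus at most $kQ^k2^{-n}$.
- *The edge begins a path of length $k$ whose ends are within $\sqrt{kn/40}$.* By the Paley–Zygmund inequality, each coordinate of a $k$-step walk has squared displacement at least $k/2$ with probability at least $1/12$. By Hoeffding's inequality, more than $n/20$ coordinates do so, except with probability $e^{-n/450}$. By symmetry, fixing the first step does not change this. The probability is thus at most $2Q^ke^{-n/450}$.

Hence some outcome $X$ has maximum degree at most $Q$ and at least $(1-2\eta)QV$ edges. Every vertex set $U$ of diameter at most $\sqrt{kn/40}$ induces a forest with no path of length $k$. By König's theorem, we can properly colour the edges of $X$ with $[Q]$.

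Define $Y^\pm$ on pairs $(x,v)$ of same-side vertices of $X$ and $\widetilde G^\pm$. Join $(x,v)$ to $(x',v')$ if $xx'$ and $vv'$ are edges of the same colour. By property 2, an $\eta$ fraction of the vertices covers $Y^+$. By property 3, $Y^-$ has a matching of size at least $(1-4\eta)V\widetilde N$.

Fix a set $U$ as above, and restrict $Y^\pm$ to the pairs with $x\in U$. The projection to $X$ is locally injective, so each component maps bijectively onto a subtree of $X[U]$. For the component of $(x,v)$, this subtree is determined by $x$ and the coloured $(k-1)$-ball of $v$. By property 1, each subtree occurs equally often in both graphs.

Now number the vertices over each $x$ by $1,\dots,\widetilde N$, independently and uniformly at random. The restrictions of $Y^+$ and $Y^-$ to $U$ then have the same law as labelled graphs.

### B.3 Realising the edges as conflicts

**Lemma 4.** *The vertices of any finite bipartite graph can be assigned disjoint nonempty finite sets $C_u\subset\mathbb R^9$ of equal size with the following property. For $u,v$ on opposite sides, all distances between $C_u$ and $C_v$ are at least $\sqrt2$. The pairs at distance exactly $\sqrt2$ form a perfect matching if $uv$ is an edge, and there are none otherwise.*

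*Proof.* Let $A$ be the binary vector space with basis $e_u$ indexed by the left vertices. For a right vertex $v$, let $A_v$ be the span of the $e_u$ over its neighbours. Let $\Gamma=A\times\prod_vA_v$, and let $\Sigma:\Gamma\to A$ be the sum of the coordinates.

Assign to $u$ the points of $\Sigma^{-1}(e_u)$. Assign to $v$ the lines in direction $v$, meaning cosets of the factor $A_v$, that lie in $\Sigma^{-1}(A_v)$. Every vertex receives $|\Gamma|/|A|$ objects.

The map $\Sigma$ sends each line of $v$ bijectively onto $A_v$. Also, $e_u\in A_v$ exactly when $uv$ is an edge. Hence the incidences between points of $u$ and lines of $v$ form a perfect matching for an edge, and are absent otherwise.

Identify each factor of $\Gamma$ with a set of real numbers, and extend the lines to real lines. A generic linear projection to the plane preserves incidence, non-incidence and distinctness. In homogeneous coordinates, points and lines become unit vectors $\xi,\omega\in\mathbb R^3$, incident exactly when $\langle\xi,\omega\rangle=0$. Represent them by the matrices $\xi\xi^\top$ and $-\omega\omega^\top$. Their squared distance is $2+2\langle\xi,\omega\rangle^2$. ∎

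Applying Lemma 4 directly to $Y^\pm$ could reveal the whole graph through the coordinates. We therefore first split its edges into random shares.

For each pair $u,v$ of opposite-side vertices of $Y^\pm$, independently give each of them a uniform bit, conditioned on the two bits differing exactly when $uv$ is an edge. The *tag* of a vertex is its name together with its bits. The tags over $U$ have the same joint law in both cases, because a share whose partner is outside $U$ is uniform and independent.

Form a graph on all possible tags, joining two opposite-side tags when their bits for each other differ. This graph does not depend on the sign $\pm$ or on the random choices. Apply Lemma 4 to it.

Embed the host in $\mathbb R^{2n}$ by
$$P(x)=\frac{\big(\cos(2\pi x_j/q),\ \sin(2\pi x_j/q)\big)_{j\le n}}{2\sqrt n\,\sin(\pi/q)} .$$
Opposite-side vertices are mapped to distance at least one, with equality on edges of $X$. Also $\|P(x)-P(x')\|\ge\|x-x'\|/(2\sqrt n)$.

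To sample $D^\pm$, choose a uniform vertex of $Y^\pm$, lying over $x$ say, and a uniform point $z$ in the set assigned to its tag. Output the input $(P(x),z)$, padded with zeros, and use the side as the label. The classes are equally likely and have disjoint supports. By rescaling, we may assume $2\epsilon=\sqrt3$.

The conflicts in the support consist of exactly one perfect matching for each edge of $Y^\pm$. Therefore $\zeta(D^+)\le\eta$ and $\zeta(D^-)\ge\frac12-2\eta$.

Finally, condition on the sampled vertex. A view of radius $\sqrt k/26$ involves only host vertices in a fixed set $U$ of diameter at most $4\sqrt{kn}/26\le\sqrt{kn/40}$. Its law is determined by the law of the tags over $U$. Since $\sqrt k=\Omega((d/\log d)^{1/4})$, the distributions are twins at the required radius. ∎
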